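\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsfonts,amsthm}
\usepackage[round]{natbib}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\AW}{\mathcal{AW}}
\newcommand{\bF}{\mathbb{F}}
\newcommand{\Leb}{\mathrm{Leb}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\begin{document}

\title{How small can a causal Wasserstein ball be?\\ A trade-off between radius and anticipation}
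\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks how far the radius in the finite sample guarantee for causal distributionally robust risk evaluation can be reduced. A reference measure $\hat\mu$ is built from $N$ independent paths of a law $\mu$ on $[0,1]^T$ with Lipschitz kernels. At a fixed confidence level, the causal Wasserstein distance must be at most $\varepsilon$ from $\hat\mu$ to $\mu$, so that the ball covers the truth, and at most $\eta$ from $\mu$ to $\hat\mu$, so that its centre anticipates little. We prove that $N\gtrsim \eta^{-(T+1)}+\varepsilon^{-T}\eta^{-1/2}$ is necessary. An estimator that deliberately reveals a little about the last coordinate attains this bound up to constants when $\varepsilon^{2/3}\le\eta\le\ln^{-4}(1/\varepsilon)$. If the last conditional distribution function is Lipschitz in the past, the bound is attained up to logarithms for all small $\varepsilon$ and $\eta$. Thus, while keeping uniform consistency in adapted Wasserstein distance, the known radius $N^{-1/(T+1)}$ can be lowered to order $(\ln^2N/N)^{1/T}$, but not to order $N^{-1/T}$. Quantized empirical measures need $N\gtrsim\varepsilon^{-T}\eta^{-1}$, whatever the mesh.
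\end{abstract}

\section{Introduction}

A decision-maker who evaluates risk over a ball of probability measures has to choose its centre and its radius. The ball should contain the true law, and it should be small, since its radius determines how conservative the evaluation is. Temporal data add a further requirement: the centre should not know more about the future than the true process does. This paper studies how well these requirements can be met together.

For classic Wasserstein balls \citep{mek,bm}, a radius that covers the truth is given by the convergence rate of the empirical measure \citep{fg}. For $N$ scalar paths of length $T\ge3$, this rate is $N^{-1/T}$. Causal optimal transport \citep{lassalle} admits only those transport plans that do not look ahead. \citet{han} introduced robust risk evaluation over causal balls intersected with a set of structural constraints; see \citet{jiang} and \citet{jo} for further duality and sensitivity results. The empirical measure is a poor centre for such a ball, because its first coordinate typically determines the entire path \citep{pp}. Han therefore uses the quantized, or adapted, empirical measure of \citet{bbbw}. His finite sample guarantee \citep[Appendix B.2]{han} has a radius of order $N^{-1/(T+1)}$ for scalar series. For $d$-dimensional series with $d\ge2$, the radius is $N^{-1/(dT)}$ up to a logarithm, which is the classic exponent. The scalar case is thus the one with room for a polynomial improvement.

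Han's radius comes from bounding the causal distance $\cW_c$, which is not symmetric, by the adapted Wasserstein distance $\AW$. The statistical theory has concentrated on the latter. It now covers unbounded domains \citep{ah}, smooth densities \citep{ahp}, comparisons with the classic distance \citep{blpw}, and smoothed distances \citep{lpw}. One-sided causal distances have been used to assess generative models \citep{aeh}. However, the two directions play different roles in robust evaluation. The distance $\cW_c(\hat\mu,\mu)$ is the radius needed to cover the true law $\mu$. The distance $\cW_c(\mu,\hat\mu)$ controls the spurious foresight of the centre $\hat\mu$, and we call it the anticipation. We know of no earlier result on which pairs of errors can be achieved together.

We make two contributions for laws on $[0,1]^T$ with Lipschitz kernels. The first is a lower bound. Any estimator with radius $\varepsilon$ and anticipation $\eta$ needs a sample size of order at least
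\begin{equation}\label{eq:Psi}
\Psi(\varepsilon,\eta):=\eta^{-(T+1)}+\varepsilon^{-T}\eta^{-1/2}.
\end{equation}
The first term matches the rate of \citet{bbbw}. The second term expresses the trade-off. It implies that a radius of the classic order $N^{-1/T}$ forces the anticipation to stay away from zero. For quantized empirical measures we prove the stronger bound $\varepsilon^{-T}\eta^{-1}$, so tuning the mesh cannot reach \eqref{eq:Psi} when $\varepsilon\ll\eta\ll1$.

The second contribution is a construction that does reach it. We add random \emph{hints} to the reference measure. At time $T-1$, a hint announces the value that $X_T$ will take if it falls in a certain small set. Hints cost little anticipation, and a causal transport plan can use them to cancel sampling noise. With them, the smallest anticipation at radius $\varepsilon$ has the exact order
\[
(N\varepsilon^T)^{-2}\qquad\text{for}\qquad C(\ln^2N/N)^{1/T}\le\varepsilon\le N^{-3/(3T+1)}.
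\]
If the last conditional distribution function is Lipschitz in the past, then \eqref{eq:Psi} is the sample complexity up to logarithms for all small $\varepsilon$ and $\eta$. On this class, the exponent of Han's radius can be improved at no cost in the exponent of the adapted Wasserstein error. For $T=2$ and up to logarithms, the best radius compatible with an error of $N^{-1/3}$ is $N^{-5/12}$. All these statements are for a fixed confidence level.

Several ingredients are borrowed. The lower bound uses a hypercube of perturbations in the manner of Assouad \citep{tsybakov}. The upper bound uses a dyadic matching scheme in the spirit of \citet{akt}, and soft thresholding \citep{donoho}. Storing information in a tiny perturbation of a coordinate is a standard device in adapted transport; see for example \citet{bw}. Using a signal through a randomized rule is a garbling in the sense of \citet{blackwell}. The new elements are the hints, their use in the matching, and the argument that no other form of anticipation is more efficient.

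Section \ref{sec:form} formulates the problem. Section \ref{sec:lower} states the lower bounds and explains the square root in \eqref{eq:Psi} by an example. Section \ref{sec:upper} constructs the estimators and derives the sample complexity. Section \ref{sec:conclude} lists the cases that remain open. The proofs are in the Appendix.

\section{Problem formulation}\label{sec:form}

Fix $T\ge2$ and $L>0$. Paths lie in $[0,1]^T$, with the norm $|x|=\sum_t|x_t|$. We write $x_{1:t}=(x_1,\dots,x_t)$ and $\nu(f)=\int f\,d\nu$, and $\Leb$ is the Lebesgue measure. For a law $\nu$ on paths, $\nu_{x_{1:t}}$ is the conditional law of the next coordinate. When $t=0$, it is the first marginal. Unless stated otherwise, the constants $c,C,\varepsilon_0>0$ depend only on $T$ and $L$ and may change from line to line.

A coupling of $X\sim\mu$ and $Y\sim\nu$ is \emph{causal} from $\mu$ to $\nu$ if, for every $t$, $Y_{1:t}$ and $X$ are conditionally independent given $X_{1:t}$. Let $\cW(\mu,\nu)$, $\cW_c(\mu,\nu)$ and $\AW(\mu,\nu)$ be the infimum of $\E|X-Y|$ over all couplings, over those causal from $\mu$ to $\nu$, and over those causal in both directions. Then $\cW\le\cW_c\le\AW$. The composition of two causal couplings is causal, so $\cW_c$ satisfies the triangle inequality.

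\begin{assumption}\label{ass:lip}
For $1\le t\le T-1$, a version of $x_{1:t}\mapsto\mu_{x_{1:t}}$ is $L$-Lipschitz on $[0,1]^t$ with respect to $\cW$.
\end{assumption}

This is the hypothesis on $\mu$ in Han's guarantee and in \citet[Assumption 1.4]{bbbw}. Let $\cM_L$ be the class of laws that satisfy it. One of our results needs more.

\begin{assumption}\label{ass:cdf}
For every $z$, the function $x\mapsto F(z|x):=\mu_x([0,z])$ is $L$-Lipschitz on $[0,1]^{T-1}$.
\end{assumption}

Let $\cK_L\subset\cM_L$ be the class of laws that satisfy both assumptions. No density is required. A law with a Lipschitz density bounded away from zero belongs to $\cK_L$ for some $L$.

Given a bounded continuous objective $f$ and a set $\cV$ of laws that encodes structural information, the robust value of \citet{han} is
\[
J(r;\hat\mu,\cV):=\sup\{\nu(f):\nu\in\cV,\ \cW_c(\hat\mu,\nu)\le r\},\qquad\sup\emptyset:=-\infty .
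\]
If $\mu\in\cV$, $\cW_c(\hat\mu,\mu)\le\varepsilon$ and $f$ is $1$-Lipschitz, then $\mu(f)\le J(\varepsilon;\hat\mu,\cV)\le\mu(f)+2\varepsilon$. Hence a small radius is desirable. It cannot be the only criterion. When the first coordinates of the sample are distinct, every coupling from the empirical measure is causal. This centre achieves the classic radius, but it also removes the causality constraint. We therefore control both directions.

\begin{definition}\label{def:acc}
A law $\hat\mu$ is $(\varepsilon,\eta)$-accurate for $\mu$ if $\cW_c(\hat\mu,\mu)\le\varepsilon$ and $\cW_c(\mu,\hat\mu)\le\eta$. Fix $\delta\in(0,1/2]$. A possibly randomized estimator, based on $N$ i.i.d.\ paths from $\mu$, attains $(\varepsilon,\eta)$ on a class $\mathcal C$ if it is $(\varepsilon,\eta)$-accurate with probability at least $1-\delta$ for every $\mu\in\mathcal C$. The least $N$ for which such an estimator exists is denoted by $N^*(\varepsilon,\eta;\mathcal C)$.
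\end{definition}

Accuracy is equivalent to the two comparisons
\[
J(r;\mu,\cV)\le J(r+\varepsilon;\hat\mu,\cV),\qquad J(r;\hat\mu,\cV)\le J(r+\eta;\mu,\cV),
\]
for all $r\ge0$, $f$ and $\cV$. One implication is the triangle inequality. For the other, take $r=0$ and $\cV=\{\mu\}$ or $\{\hat\mu\}$. The two errors also have a meaning without robustness. For every optimal stopping problem that maximizes a $1$-Lipschitz reward, the value under $\hat\mu$ is at most $\varepsilon$ below and at most $\eta$ above the true value; see \citet[Section 7]{bbbe}.

\section{Lower bounds}\label{sec:lower}

\subsection{A bound for all estimators}

The lower bound holds on the smaller class $\cK_L$, and hence on $\cM_L$.

\begin{theorem}\label{thm:lower}
For all $\varepsilon,\eta\in(0,\varepsilon_0]$,
\[
N^*(\varepsilon,\eta;\cM_L)\ge N^*(\varepsilon,\eta;\cK_L)\ge c\big(\eta^{-(T+1)}+\varepsilon^{-T}\eta^{-1/2}\big).
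\]
\end{theorem}

The estimator is arbitrary, so its kernels may be singular and discontinuous. The proof controls them by the following inequality, whose constant does not depend on the frequency. For an integer $M\ge1$ and $1\le l\le M$, let
\begin{equation}\label{eq:psi}
\psi_l(z):=\sin(2\pi Mz)\,\one_{((l-1)/M,\;l/M]}(z).
\end{equation}

\begin{lemma}\label{lem:energy}
Every probability measure $\rho$ on $[0,1]$ satisfies $\sum_{l=1}^M\rho(\psi_l)^2\le16\pi\,\cW(\rho,\Leb)$.
\end{lemma}

Roughly speaking, the lemma shows that a centre with anticipation $\eta$ can causally produce an unknown oscillation of the density only if its amplitude is $O(\sqrt\eta)$. Larger oscillations must be learned from the data or paid for in the radius.

\subsection{Adapted empirical measures}

Let $1/g$ be an integer and divide $[0,1]$ into intervals of length $g$. Round each coordinate of each sample path to the centre of its interval, and let $\hat\mu^g$ be the empirical measure of the rounded paths. The adapted empirical measure has $g\asymp N^{-1/(T+1)}$.

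\begin{theorem}\label{thm:grid}
Let $\varepsilon,\eta\in(0,\varepsilon_0]$. If $\hat\mu^g$ attains $(\varepsilon,\eta)$ on $\cK_L$ for some deterministic mesh $g$, then $N\ge c\,\varepsilon^{-T}\eta^{-1}$.
\end{theorem}

In particular, Han's radius has the optimal order among quantized centres whose anticipation is $O(N^{-1/(T+1)})$.

\subsection{An illustrative example}\label{sec:example}

Let $T=2$ and divide $[0,1]$ into $1/A$ windows of length $A$. Suppose $X_1$ is uniform on two nearby points $z_+$ and $z_-$. Given $X_1=z_\pm$, let $X_2$ have the density $1\pm Ag$. The function $g$ is unknown, satisfies $|g|\le1$, and integrates to zero over each window. Consider a centre with the same first marginal, under which $X_2$ is uniform and independent of $X_1$. A causal plan from this centre has to move $X_2$, however close $z_+$ and $z_-$ are.

Now let the centre draw, at time $1$, a uniformly chosen window $W$ and a uniform point $Z\in W$. It announces that $X_2$ will equal $Z$ if it falls in $W$. This hint can be stored in an arbitrarily small perturbation of $X_1$. It moves a conditional mass $A$ by a distance at most $A$, so it changes the kernel by at most $A^2$ in $\cW$.

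Send the first coordinate to $z_\pm$ with probability $(1\pm g(Z))/2$, and leave $X_2$ unchanged. This plan is causal and produces exactly the true law. Up to the perturbation, it costs at most $|z_+-z_-|$. A single centre works for every $g$. Thus hints of size $\eta=A^2$ absorb oscillations of amplitude $\sqrt\eta$, which is the limit set by Lemma \ref{lem:energy}.

\section{Estimators and sample complexity}\label{sec:upper}

\subsection{Reference measures with hints}\label{sec:hints}

Sampling noise is present at all scales, so we use windows of many lengths. Let $c_0$ be a small absolute power of $1/2$, fixed in Lemma \ref{lem:sums}. The parameters $h$ and $b$ are powers of $1/4$, and $\ell:=\ln(1/h)$. We assume that $h$ is small enough, depending on $T$ and $L$, and that
\begin{equation}\label{eq:par}
h^2/c_0^2\le b\le c_0^2\,\ell^{-4},\qquad N\ge h^{-T}b^{-1/2}.
\end{equation}
Set $n:=h^{-1}b^{-1/2}$ and $M:=c_0nb$. Both are powers of two, and $1\le M\le1/h\le n$.

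\medskip\noindent{\bf Cells and rows.} Partition $[0,1]^{T-2}$ into cubes of side $h$, called cells. When $T=2$, there is one trivial cell. For a cell $G$, let $x_G$ be its centre and let $N_G$ be the number of sample paths $X^m$ with $X^m_{1:T-2}\in G$. Call $G$ large if $N_G\ge n$.

In a large cell, let $k=k_G$ be the largest power of two not exceeding $\min\{N_G/n,1/h\}$. Keep the $kn$ paths of the cell with the smallest indices. Sort them by coordinate $T-1$, breaking ties by index, and cut the list into $k$ consecutive \emph{rows} of $n$ paths. Let $z_i$ be the smallest value of coordinate $T-1$ in row $i$, and put $z_{k+1}:=1$. Let $\hat Q_i$ be the empirical quantile function of the last coordinates in row $i$.

\medskip\noindent{\bf Levels.} A \emph{level} of a large cell is a pair $a=(R,j)$ of powers of two with $2\le R\le k$ and $1\le j\le M/2$. It refers to noise that varies over $R$ rows and over quantile intervals of length $1/j$. Put
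\[
A_a:=\sqrt{j/(nR)},\qquad j_R:=\min\{M/\sqrt R,\ k/R\}.
\]
The level is \emph{active} if $j\le j_R$. For an active level, let $\Lambda_a$ and $s_a$ be the smallest integer powers of two with
\[
\Lambda_a\ge1+\lfloor\log_2(j_R/j)\rfloor,\qquad s_a\ge\max\big\{1/j,\ \min\{1,\sqrt{Rb}\}\big\},
\]
and set
\[
w_a:=\frac{16\Lambda_aA_a}{s_a},\qquad
\lambda_a:=\begin{cases}16A_a,&s_a=1/j,\\ 16\Lambda_aA_a,&s_a>1/j.\end{cases}
\]
Since $\Lambda_a\le j_R/j$, we have $R\Lambda_a\le k$. The \emph{pools} of level $a$ are the dyadic blocks of $R\Lambda_a$ rows. Its \emph{windows} are the dyadic intervals $W\subset[0,1]$ of length $s_a$. Let $W^*$ be the set of points of $[0,1]$ within distance $s_a$ of $W$.

\begin{lemma}\label{lem:sums}
If the absolute constant $c_0$ is small enough, then $s_a\ge n^{-1/3}$ at every active level, and
\begin{align}
&\sum_{a\text{ active}}w_aR\Lambda_a\le1,\label{eq:S1}\\
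&\sum_{a\text{ inactive}}\frac{A_a}{j}+\sum_{a\text{ active}}\frac{A_a}{j_R}\le\frac Ck,\label{eq:S2}\\
&\sum_a\frac{A_a}{j}\le Cn^{-1/2},\qquad\sum_{a\text{ active},\ s_a>1/j}\lambda_as_a\le Cb.\label{eq:S3}
\end{align}
\end{lemma}

\noindent{\bf The estimator.} The construction takes hint rates $\lambda_{a,i}\in(0,\lambda_a]$ and increasing bijections $\Theta_i$ of $[0,1]$. The \emph{basic estimator} uses $\lambda_{a,i}=\lambda_a$ and $\Theta_i=\id$. Given the data, $\hat\mu$ is the law of the following path $\hat X$.
\begin{enumerate}
\item Choose a cell $G$ with probability $N_G/N$ and set $\hat X_{1:T-2}=x_G$. If $G$ is not large, finish the path with two zeros. Otherwise choose a row $I$ uniformly.
\item Choose at most one type $(a,W)$, where $a$ is active and $W$ is one of its windows. Each type has probability $\lambda_{a,I}$. These probabilities sum to at most $\sum_aw_a\le1$. If a type is chosen, draw $Z$ uniformly on $W^*$ and let the hint be $\omega=(a,W,Z)$. Otherwise the hint is empty.
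\item Let $\hat X_{T-1}$ be an injective function of $(I,\omega)$ with $|\hat X_{T-1}-z_I|\le h$. For instance, reserve disjoint short intervals for the finitely many combinations of row and type, and store $Z$ by an affine map.
\item Draw an independent uniform variable $V'$. Put $V=Z$ if there is a hint and $V'\in W^*$, and put $V=V'$ otherwise. Set $\hat X_T=\hat Q_I(\Theta_I^{-1}(V))$.
\end{enumerate}
Given the row and the type, $V$ is still uniform. A hint therefore changes what is known about $\hat X_T$ at time $T-1$, but not its law within the row.

\subsection{Removing low-frequency noise}\label{sec:correct}

The kernels of the basic estimator carry a sampling error of order $n^{-1/2}$, which exceeds $b$ when $b<h^{2/3}$. Under Assumption \ref{ass:cdf}, the maps $\Theta_i$ can remove this excess. Here we assume in addition that
\begin{equation}\label{eq:par2}
h\le b\le h^{1/2},\qquad N\ge b^{-(T+1)}.
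\end{equation}

Partition $[0,1]^{T-1}$ into cubes of side $b$. Let $N_{(m)}$ be the number of paths whose first $T-1$ coordinates lie in the same cube as $X^m_{1:T-1}$. Let $\check F^m$ be the empirical distribution function of their last coordinates. With independent uniform variables $\xi^m$, define
\begin{equation}\label{eq:Ucheck}
\check U^m:=(1-\xi^m)\check F^m(X^m_T-)+\xi^m\check F^m(X^m_T),\qquad r_m:=LTb+\ell N_{(m)}^{-1/2}.
\end{equation}
For row $i$ of a large cell, let $\check\bF_i$ be the empirical distribution function of its variables $\check U^m$. Put $\rho_i:=n^{-1}(\ell^2+4\sum_{m\in\text{row }i}r_m)$. For a set $B$ of rows, $\rho_B$ is the average of $\rho_i$ over $B$.

A pair $(B,K)$ has level $(R,j)$ if $B$ is a dyadic block of $R$ rows and $K$ is a dyadic interval of length $1/j$. The Haar functions $\chi_B$ and $\chi_K$ equal $1$ on the first half, $-1$ on the second half, and $0$ elsewhere. If $K=(u_0,u_2]$ has midpoint $u_1$, set
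\begin{equation}\label{eq:coef}
\check c_{B,K}:=\frac jR\sum_{i\in B}\chi_B(i)\big[2\check\bF_i(u_1)-\check\bF_i(u_0)-\check\bF_i(u_2)\big].
\end{equation}
Call a level \emph{low} if it is active and $Rj\le b^{-1/2}$. Such a level has $s_a=1/j$. Define
\[
d_{B,K}:=\operatorname{sign}(\check c_{B,K})\big(|\check c_{B,K}|-4j\rho_B\big)_+,\qquad
\Gamma_i(u):=\sum_{(B,K)\text{ low}}d_{B,K}\,\chi_B(i)\int_0^u\chi_K .
\]
The \emph{corrected estimator} uses $\Theta_i=\id-\Gamma_i$ if $\|\Gamma_i'\|_\infty\le1/2$, and $\Theta_i=\id$ otherwise. At a low level it uses $\lambda_{a,i}=\min\{\lambda_a,32j\rho_P\}$, where $P$ is the pool that contains $i$. At the other active levels it keeps $\lambda_{a,i}=\lambda_a$.

\subsection{Sample complexity}

\begin{theorem}\label{thm:est}
Suppose \eqref{eq:par} holds and $h$ is small enough.
\begin{enumerate}
\item If $\mu\in\cM_L$, the basic estimator satisfies
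\[
\E\,\cW_c(\hat\mu,\mu)\le Ch,\qquad\E\,\AW(\mu,\hat\mu)\le C\big(b+h^{1/2}b^{1/4}\big).
\]
\item If $\mu\in\cK_L$ and \eqref{eq:par2} holds, the corrected estimator satisfies
\[
\E\,\cW_c(\hat\mu,\mu)\le Ch,\qquad\E\,\AW(\mu,\hat\mu)\le Cb\ln^3(1/h).
\]
\end{enumerate}
\end{theorem}

Choosing $h$ and $b$ gives the counterpart of Theorem \ref{thm:lower}. In the next two results, the constants may also depend on $\delta$. Their upper bounds remain valid if Definition \ref{def:acc} is strengthened to require $\AW(\mu,\hat\mu)\le\eta$.

\begin{theorem}\label{thm:upper}
For all $\varepsilon,\eta\in(0,\varepsilon_0]$,
\begin{align}
N^*(\varepsilon,\eta;\cM_L)&\le C\big[\Psi(\varepsilon,\eta)+\varepsilon^{-(T-1)}\eta^{-2}+\varepsilon^{-T}\ln^2(1/\varepsilon)\big],\label{eq:up1}\\
N^*(\varepsilon,\eta;\cK_L)&\le C\,\Psi(\varepsilon,\eta)\ln^{3(T+1)}(1/\varepsilon).\label{eq:up2}
\end{align}
In particular, $N^*(\varepsilon,\eta;\cM_L)\asymp\varepsilon^{-T}\eta^{-1/2}$ whenever $\varepsilon^{2/3}\le\eta\le\ln^{-4}(1/\varepsilon)$.
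\end{theorem}

\begin{corollary}\label{cor:rates}
Let $\eta_N^*(\varepsilon)$ be the infimum of those $\eta$ for which $(\varepsilon,\eta)$ can be attained on $\cM_L$ with $N$ paths. The following statements hold for large $N$.
\begin{enumerate}
\item If $C(\ln^2N/N)^{1/T}\le\varepsilon\le N^{-3/(3T+1)}$, then $\eta^*_N(\varepsilon)\asymp(N\varepsilon^T)^{-2}$.
\item If $\varepsilon_N=O(N^{-1/T})$, then $\eta^*_N(\varepsilon_N)$ is bounded away from zero.
\item Let $\alpha,\beta>0$. The pair $(N^{-\alpha},N^{-\beta})$ can be attained on $\cK_L$, up to powers of $\ln N$, if and only if
\[
\beta\le\frac1{T+1}\qquad\text{and}\qquad T\alpha+\frac\beta2\le1 .
\]
\end{enumerate}
\end{corollary}

Han's guarantee corresponds to $\alpha=\beta=1/(T+1)$. At this value of $\beta$, the best radius exponent on $\cK_L$ is
\[
\alpha=\frac12\Big(\frac1T+\frac1{T+1}\Big),
\]
halfway between the adapted and the classic exponents. Quantized empirical measures are confined to $T\alpha+\beta\le1$ by Theorem \ref{thm:grid}.

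\section{Conclusion}\label{sec:conclude}

For scalar series with Lipschitz kernels, a causal ball can cover the true law with a radius polynomially smaller than the adapted Wasserstein rate. The price in anticipation is described by the term $\varepsilon^{-T}\eta^{-1/2}$. Three questions remain. First, in the range $\varepsilon<\eta<\varepsilon^{2/3}$ our bounds have matching exponents under Assumption \ref{ass:cdf}, and we do not know the sample complexity on the whole class $\cM_L$. Second, we have not determined which logarithmic factors in Theorem \ref{thm:upper} are necessary. Third, we have kept the confidence level fixed, whereas Han's guarantee has sub-Gaussian tails.

\appendix

\section{Proofs of Section \ref{sec:lower}}

\begin{proof}[Proof of Lemma \ref{lem:energy}]
Let $(Z,U)$ be an optimal coupling of $\rho$ and $\Leb$. Let $K_l$ be the interval in \eqref{eq:psi}, and put
\[
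m_l:=\rho(K_l),\qquad y_l:=\E\big[|Z-U|\,\one_{\{Z\in K_l\text{ or }U\in K_l\}}\big].
\]
Then $\sum_ly_l\le2\cW(\rho,\Leb)$. The function $\psi_l$ is $2\pi M$-Lipschitz and has integral zero, so $|\rho(\psi_l)|\le\min\{m_l,2\pi My_l\}$. If $m_l\le4/M$, the product of these two bounds gives $\rho(\psi_l)^2\le8\pi y_l$.

If $m_l>4/M$, the $m_l/8$-neighbourhood of $K_l$ has length at most $m_l/2$. With probability at least $m_l/2$, therefore, $Z\in K_l$ and $|Z-U|\ge m_l/8$. This gives $\rho(\psi_l)^2\le m_l^2\le16y_l$. Summing over $l$ proves the claim.
\end{proof}

We now describe the family of alternatives. Write a path as $(x,z)\in[0,1]^{T-1}\times[0,1]$. Let $1/h$ and $M$ be positive integers with $Mh\le1$. Partition $[0,1]^{T-1}$ into cubes $G$ of side $h$, and put $\phi_G(x):=\one_G(x)\prod_{t<T}|\sin(\pi x_t/h)|$. Let $\cI$ be the set of pairs $(G,l)$, so that $|\cI|=Mh^{-(T-1)}$. For $\tau\in[-1,1]^{\cI}$, define
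\[
f_\tau(x,z):=\sum_{(G,l)\in\cI}\tau_{G,l}\,\phi_G(x)\psi_l(z).
\]
This function is bounded by $1$, is $\pi/h$-Lipschitz in $x$ and $2\pi M$-Lipschitz in $z$, and integrates to zero in $z$. Moreover, $\int f_\tau^2=2^{-T}|\cI|^{-1}\sum\tau_{G,l}^2$.

Let $\kappa:=\min\{L,1/2\}$ and $A:=\kappa Mh$. For $\sigma\in\{-1,1\}^{\cI}$, let $\mu^\sigma$ have the density $1+Af_\sigma$. Its first $T-1$ coordinates are independent and uniform. The primitives of the $\psi_l$ are bounded by $1/(\pi M)$ and are nonzero on disjoint intervals. Hence $F(z|\cdot)$ is $\kappa$-Lipschitz, so $\mu^\sigma\in\cK_L$. Also $\cW(\mu^\sigma_x,\Leb)\le h$ for all $x$.

For any law $\nu$, put
\[
\cE(\nu):=\int\sum_l\nu_x(\psi_l)^2\,\nu(dx,dz).
\]
Consider a causal coupling from $(X,Z)\sim\mu$ to $(X',Z')\sim\nu$. Since $X'$ and $Z$ are independent given $X$, the law of $Z$ given $X'$ is a mixture of the kernels $\mu_x$. By convexity of $\cW$,
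\begin{equation}\label{eq:kernelbound}
\int\cW(\nu_x,\Leb)\,d\nu\le\cW_c(\mu,\nu)+\sup_x\cW(\mu_x,\Leb).
\end{equation}
Together with Lemma \ref{lem:energy}, this yields
\begin{equation}\label{eq:Ebound}
\cE(\nu)\le16\pi\big(\cW_c(\mu^\sigma,\nu)+h\big).
\end{equation}

\begin{lemma}\label{lem:two}
There is a constant $C_1\ge4$, depending only on $T$ and $L$, with the following property. Suppose $h\le2^{-12}$, $Mh\le1$ and $NMh^{T+1}\le2^{-12}$. Suppose also that an estimator $\hat\mu$ and a number $v$ satisfy, under every $\mu^\sigma$,
\[
\p[\hat\mu\text{ is }(\varepsilon,\eta)\text{-accurate}]\ge\tfrac12,\qquad
\p[\hat\mu\text{ is }(\varepsilon,\eta)\text{-accurate and }\cE(\hat\mu)>v]\le\tfrac1{16}.
\]
Then $h\le C_1\eta$. If moreover $h\ge C_1\varepsilon$, then $Mh\le C_1\sqrt v$.
\end{lemma}

\begin{proof}
{\bf Step 1}: Two posterior draws. Draw $\sigma$ uniformly and then sample from $\mu^\sigma$. Include the auxiliary randomness of the estimator in the data. Let $\sigma'$ be a conditionally independent copy of $\sigma$ given the data, and put $\tau:=(\sigma-\sigma')/2$. The density of each observation involves only one coordinate of $\sigma$, so the posterior is a product measure. Given the data, the coordinates of $\tau$ are therefore independent, symmetric and bounded by $1$. By Jensen's inequality, $\hat\mu$ is accurate for both $\mu^\sigma$ and $\mu^{\sigma'}$ with probability at least $1/4$.

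Let $m_{G,l}$ be the posterior mean of $\sigma_{G,l}$. Then $\E|m_{G,l}|$ is the total variation distance between the laws of the data given $\sigma_{G,l}=1$ and given $\sigma_{G,l}=-1$. Two members of the family that differ in one sign have $\chi^2$-divergence at most $8A^2/|\cI|$. Convexity and Pinsker's inequality give
\[
\E|m_{G,l}|\le2\sqrt{NA^2/|\cI|}=2\kappa\sqrt{NMh^{T+1}}\le2^{-6}.
\]
Let $q$ be the proportion of nonzero coordinates of $\tau$. Given the data, its mean is the average of $(1-m_{G,l}^2)/2$ and its variance is at most $1/(4|\cI|)\le2^{-14}$. Thus $\E|q-1/2|\le2^{-6}$. Outside an event of probability $1/16$, we have $q\ge1/4$ and
\begin{equation}\label{eq:sep}
\mu^\sigma(f_\tau)-\mu^{\sigma'}(f_\tau)=2^{1-T}Aq\ge2^{-T-1}\kappa Mh .
\end{equation}

{\bf Step 2}: Transport from the truth. Fix the data, $\sigma$ and $\sigma'$. Take a causal coupling from $(X,Z)\sim\mu^\sigma$ to $(X',Z')\sim\hat\mu$. Given $(X,X')$, the variable $Z$ has the law $\mu_X^\sigma$. Hence
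\[
\E[f_\tau(X',Z)-f_\tau(X,Z)]=A\,\E\int_0^1[f_\tau(X',z)-f_\tau(X,z)]f_\sigma(X,z)\,dz,
\]
which is at most $\pi M\,\E|X-X'|$ in absolute value. Replacing $f_\tau(X',Z)$ by $f_\tau(X',Z')$ costs at most $2\pi M\,\E|Z-Z'|$. Therefore,
\begin{equation}\label{eq:dir1}
|\mu^\sigma(f_\tau)-\hat\mu(f_\tau)|\le2\pi M\,\cW_c(\mu^\sigma,\hat\mu).
\end{equation}

{\bf Step 3}: Transport to the truth. Define
\[
S_G(x):=\sum_l\tau_{G,l}\,\hat\mu_x(\psi_l),\qquad
S(x):=\max_G\frac{|S_G(x)|}{(1+\operatorname{dist}(x,G)/h)^{1/2}}.
\]
Take a causal coupling from $(X',Z')\sim\hat\mu$ to $(X,Z)\sim\mu^\sigma$. Given $(X,X')$, the variable $Z'$ has the law $\hat\mu_{X'}$. Hence
\[
\E[f_\tau(X,Z')-f_\tau(X',Z')]=\E\sum_G[\phi_G(X)-\phi_G(X')]S_G(X').
\]
Only the cubes that contain $X$ or $X'$ contribute. With $r=|X-X'|/h$, each contributes at most $\min\{1,\pi r\}\sqrt{1+r}\,S(X')\le C\sqrt r\,S(X')$ in absolute value. The Cauchy--Schwarz inequality and the Lipschitz bound in $z$ give
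\begin{equation}\label{eq:dir2}
|\mu^\sigma(f_\tau)-\hat\mu(f_\tau)|\le2\pi M\,\cW_c(\hat\mu,\mu^\sigma)+C\Big(\frac{\cW_c(\hat\mu,\mu^\sigma)}h\,\hat\mu(S^2)\Big)^{1/2}.
\end{equation}
Both \eqref{eq:dir1} and \eqref{eq:dir2} also hold for $\mu^{\sigma'}$, with the same $\tau$ and $S$.

{\bf Step 4}: Conclusion. The sum $\sum_G(1+\operatorname{dist}(x,G)/h)^{-T}$ is bounded by a constant, because the cubes lie in dimension $T-1$. By Khintchine's inequality,
\[
\E[S(x)^2\mid\text{data}]\le\Big(\sum_G\frac{\E[|S_G(x)|^{2T}\mid\text{data}]}{(1+\operatorname{dist}(x,G)/h)^{T}}\Big)^{1/T}\le C\sum_l\hat\mu_x(\psi_l)^2 .
\]
By Markov's inequality, $\hat\mu(S^2)\le C\cE(\hat\mu)$ outside an event of probability $1/16$. Since $1/4>3/16$, there is an outcome at which $\hat\mu$ is accurate for both laws, \eqref{eq:sep} holds, and $\hat\mu(S^2)\le Cv$. At this outcome, \eqref{eq:dir1} gives $h\le C\eta$, and \eqref{eq:dir2} gives
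\[
Mh\le CM\varepsilon+C\sqrt{\varepsilon v/h}.
\]
If $h\ge C_1\varepsilon$ with $C_1$ large, the first term on the right is at most $Mh/2$, and the second claim follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Suppose an estimator attains $(\varepsilon,\eta)$ on $\cK_L$. By \eqref{eq:Ebound}, it satisfies the two probability conditions of Lemma \ref{lem:two} with $v=16\pi(\eta+h)$.

First take $M=1$ and $h\in(C_1\eta,2C_1\eta]$ with $1/h$ an integer. The first conclusion of the lemma fails, so $N>2^{-12}h^{-(T+1)}\ge c\eta^{-(T+1)}$. This proves the theorem when $\varepsilon\ge\eta$.

If $\varepsilon<\eta$, take $h\in[C_1\varepsilon,2C_1\varepsilon]$ and $M=\lfloor C_1\sqrt v/h\rfloor+1$. Then $M\le C\sqrt\eta/\varepsilon$, and $Mh\le1$ if $\varepsilon_0$ is small. The second conclusion fails, so $N>2^{-12}M^{-1}h^{-(T+1)}\ge c\varepsilon^{-T}\eta^{-1/2}$.
\end{proof}

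\begin{proof}[Proof of Theorem \ref{thm:grid}]
By Theorem \ref{thm:lower}, we may assume $\varepsilon<\eta$, and we have $N^{-1/2}\le C\eta$.

{\bf Step 1}: Let the true law be uniform on $[0,1]^T$. Comparing first marginals gives $\varepsilon\ge g/4$. In particular, $g\le1/2$. Put $n_0:=Ng^{T-1}$, and let $\hat Z^m$ be the rounded last coordinate of path $m$. For a cube $G\subset[0,1]^{T-1}$ of the grid with mesh $g$, define
\[
Y_G:=\sum_m\one_G(X^m_{1:T-1})\big(\hat Z^m-\tfrac12\big),\qquad\Delta:=\frac1N\sum_G|Y_G|.
\]
The distance $\cW$ dominates the difference of means. By \eqref{eq:kernelbound}, $\Delta\le\cW_c(\Leb,\hat\mu^g)$, and so $\p[\Delta\le\eta]\ge1/2$.

The summands of $Y_G$ are independent and centred. We have $\E Y_G^2\ge n_0/16$ and $\E Y_G^4\le C(n_0+n_0^2)$. H\"older's inequality gives $\E|Y_G|\ge(\E Y_G^2)^{3/2}(\E Y_G^4)^{-1/2}$, whence $\E\Delta\ge c(1+n_0)^{-1/2}$. Changing one path changes $\Delta$ by at most $1/N$, so $\operatorname{Var}\Delta\le1/N$ by the Efron--Stein inequality. It follows that $\E\Delta\le\eta+2N^{-1/2}\le C\eta$. For small $\eta$, we conclude that $1/n_0\le C\eta^2$.

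{\bf Step 2}: Take $h\in[C_1\varepsilon,2C_1\varepsilon]$, so that $g\le h$. Let $M\le1/h$, and let the true law be $\mu^\sigma$. Condition on the first $T-1$ coordinates of all paths. The mean of $\psi_l(X_T^m)$ is at most $A/M\le h$ in absolute value. Rounding changes it by at most $2\pi Mg\cdot\frac32(1/M+2g)\le Ch$. In a grid cube that contains $N_G$ paths, the variances of $\hat\mu^g_x(\psi_l)$ sum over $l$ to at most $1/N_G$. Therefore,
\[
\E\,\cE(\hat\mu^g)\le1/n_0+CMh^2\le C(\eta^2+Mh^2).
\]
By Markov's inequality, we can use $v=C(\eta^2+Mh^2)$ in Lemma \ref{lem:two}. Choose $M=\lceil C_2\eta/\varepsilon\rceil$, with a constant $C_2$ so large that $C_1\sqrt v<Mh$. We have $Mh\le1$ if $\varepsilon_0$ is small. The lemma then forces $N>2^{-12}M^{-1}h^{-(T+1)}\ge c\varepsilon^{-T}\eta^{-1}$.
\end{proof}

\section{Proofs of Section \ref{sec:upper}}

We use the following facts.
\begin{itemize}
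\item By \citet[Lemma 3.1]{bbbw}, for $\mu\in\cM_L$ and any law $\nu$ on $[0,1]^T$,
\begin{equation}\label{eq:bbbw}
\AW(\mu,\nu)\le C\sum_{t=0}^{T-1}e_t(\nu),\qquad e_t(\nu):=\int\cW(\mu_{y_{1:t}},\nu_{y_{1:t}})\,\nu(dy).
\end{equation}
\item If $Y$ has distribution function $F$ and $\xi$ is an independent uniform variable, then $U=(1-\xi)F(Y-)+\xi F(Y)$ is uniform and $Y=F^{-1}(U)$ almost surely \citep{ruschendorf}.
\item The empirical distribution function $\bF$ of $m$ independent uniform variables satisfies the Dvoretzky--Kiefer--Wolfowitz (DKW) inequality $\p[\|\bF-\id\|_\infty>tm^{-1/2}]\le2e^{-2t^2}$ \citep{massart}.
\item Let $Q:(0,1)\to[0,1]$ be a quantile function, and let $H_1,H_2$ be distribution functions of laws on $(0,1)$. The measure $dQ$ has mass at most one, and Fubini's theorem gives
\begin{equation}\label{eq:fubini}
\|Q\circ H_1^{-1}-Q\circ H_2^{-1}\|_{L^1}=\int|H_1-H_2|\,dQ .
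\end{equation}
\end{itemize}

\begin{proof}[Proof of Lemma \ref{lem:sums}]
We have $s_a\ge\max\{1/M,\sqrt b\}\ge(b/M)^{1/3}\ge n^{-1/3}$. The parameter $R$ takes at most $2\ell$ values. From $k\le1/h$ and \eqref{eq:par},
\[
\ell\sqrt{k/n}\le\ell b^{1/4}\le\sqrt{c_0},\qquad nM=c_0h^{-2}.
\]
Since $\Lambda_a\le2+2\log_2(j_R/j)$, the sum of $\Lambda_a^2\sqrt j$ over dyadic $j\le j_R$ is at most $C\sqrt{j_R}$, with an absolute constant.

The bound $1/s_a\le1+(Rb)^{-1/2}$ gives $w_aR\Lambda_a\le16\Lambda_a^2\sqrt j\,\big(\sqrt{R/n}+(nb)^{-1/2}\big)$. Hence the sum in \eqref{eq:S1} is at most
\[
C\sum_R\big(\sqrt{k/n}+\sqrt{c_0}\,R^{-1/4}\big)\le C\sqrt{c_0},
\]
again with an absolute constant. We fix $c_0$ so that this is at most one.

Next, $A_a/j=(nRj)^{-1/2}$, which gives the first bound in \eqref{eq:S3}. For fixed $R$, both sums in \eqref{eq:S2} are geometric and are at most
\[
C(nRj_R)^{-1/2}\le C(nM)^{-1/2}R^{-1/4}+C(nk)^{-1/2}.
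\]
Summing over $R$ gives $Ch+C\ell(nk)^{-1/2}\le C/k$.

Finally, $s_a>1/j$ implies $s_a\le2\sqrt{Rb}$ and $\lambda_as_a\le32\Lambda_a\sqrt{jb/n}$. These terms sum to at most $C\sum_R\sqrt{Mb/n}\,R^{-1/4}\le Cb$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:est}]
We treat both estimators together. For the basic estimator, no level is regarded as low and $\Gamma_i=0$.

{\bf Step 1}: Reduction to one cell. Define an auxiliary law $\bar\mu$ as follows. Choose a cell and a row $i$ as for $\hat\mu$, and finish with zeros if the cell is not large. In a large cell, take $z_i$ as coordinate $T-1$, and draw the last coordinate from the true kernel $\mu_{(x_G,z_i)}$.

There are $h^{-(T-2)}$ cells, and $N\ge nh^{-(T-1)}$. Hence the cells that are not large have total weight at most $h$. Since $1/k_G\le h+2n/N_G$,
\begin{equation}\label{eq:cells}
\sum_{G\text{ large}}\frac{N_G}N\,\frac1{k_G}\le3h .
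\end{equation}

The empirical law of $m$ independent variables in $[0,1]$ is within expected distance $m^{-1/2}$ of their average law. This follows by integrating the standard deviation of the empirical distribution function. We apply it conditionally on the first $t$ coordinates of the sample, in each cube of side $h$ in $[0,1]^t$. The true kernel varies by at most $LTh$ in such a cube. For $\nu\in\{\hat\mu,\bar\mu\}$ and $t\le T-3$, the Cauchy--Schwarz inequality gives
\[
\E e_t(\nu)\le Ch+(Nh^t)^{-1/2}\le Ch.
\]
For $t=T-2$ and a large cell, the kernel of $\nu$ is within $h+1/k$ of the empirical law of coordinate $T-1$ of the $kn$ retained paths. Its expected error is at most $Ch+1/k+(kn)^{-1/2}\le C/k$. Thus $\E e_{T-2}(\nu)\le Ch$ by \eqref{eq:cells}. Also $e_{T-1}(\bar\mu)\le h$. By \eqref{eq:bbbw} and the triangle inequality,
\begin{equation}\label{eq:reduce}
\E\,\cW_c(\hat\mu,\mu)\le\E\,\cW_c(\hat\mu,\bar\mu)+Ch,\qquad
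\E\,\AW(\mu,\hat\mu)\le C\,\E e_{T-1}(\hat\mu)+Ch .
\end{equation}

From now on we condition on the first $T-1$ coordinates of all sample paths and fix a large cell $G$. The rows and the numbers $z_i$, $r_m$ and $\rho_i$ are then deterministic. Let $Q_i$ be the quantile function of $\mu_{(x_G,z_i)}$. By Assumption \ref{ass:lip},
\begin{equation}\label{eq:Qlip}
\|Q_i-Q_{i'}\|_{L^1}\le L|z_i-z_{i'}|.
\end{equation}

{\bf Step 2}: The noise. Define $U^m$ as in \eqref{eq:Ucheck}, with $F(\cdot|X^m_{1:T-1})$ in place of $\check F^m$. These variables are independent and uniform. Let $\bF_i$ be their empirical distribution function in row $i$, and let $F_i$ be its linear interpolation at the multiples of $1/M$. Define $c_{B,K}$ by \eqref{eq:coef} with $\bF_i$ in place of $\check\bF_i$. The Haar expansion in both variables reads
\begin{equation}\label{eq:haar}
F_i(u)=\bar F(u)+\sum_{(B,K)}c_{B,K}\,\chi_B(i)\int_0^u\chi_K,\qquad\bar F:=\frac1k\sum_iF_i,
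\end{equation}
where the sum runs over all levels. The primitive of $\chi_K$ vanishes outside $K$ and is bounded by $1/(2j)$. Thus each level contributes at most one term at a given $(i,u)$. Computing variances gives
\begin{equation}\label{eq:var}
\E|\bF_i(u)-F_i(u)|\le(nM)^{-1/2}\le Ch,\qquad\E|\bar F(u)-u|\le(nk)^{-1/2}\le\frac1k,\qquad\E c_{B,K}^2=A_a^2 .
\end{equation}
Moreover, $c_{B,K}/A_a$ is a sum of independent centred variables bounded by $A_a\le1$, with total variance one. Since $e^x\le1+x+x^2$ for $|x|\le1$,
\begin{equation}\label{eq:mgf}
\E\exp(|c_{B,K}|/A_a)\le2e .
\end{equation}

Let $\Omega$ be the event on which, for all rows and all pairs $(B,K)$,
\[
\tfrac12\le F_i'\le2,\qquad\|F_i-\id\|_\infty\le\ell n^{-1/2},\qquad|c_{B,K}|\le\ell^2A_a .
\]
For the corrected estimator we also require $|\check\bF_i(u)-\bF_i(u)|\le\rho_i$ at all multiples $u$ of $1/M$. We claim that $\p[\Omega^c]\le h$. The three displayed conditions follow from Chernoff's bound with $n/M\ge\ell^4$, from the DKW inequality, and from \eqref{eq:mgf}.

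For the additional condition, note that $X_T^{m'}\le z$ exactly when $U^{m'}\le F(z|X^{m'}_{1:T-1})$. Apply the DKW inequality in each cube of side $b$. Assumption \ref{ass:cdf} then gives $\|\check F^m-F(\cdot|X^m_{1:T-1})\|_\infty\le r_m$, and so $|\check U^m-U^m|\le r_m$. Hence $n|\check\bF_i(u)-\bF_i(u)|$ is at most the number of $m$ in row $i$ with $|U^m-u|\le r_m$. This is a sum of independent indicators with mean at most $2\sum r_m$. By the exponential Markov inequality, it exceeds $4\sum r_m+\ell^2=n\rho_i$ with probability at most $e^{-\ell^2}$. In total we have excluded at most $h^{-C}$ events, each of probability at most $Ce^{-\ell^2}$. This proves the claim for small $h$.

Put $\tilde c_{B,K}:=c_{B,K}-d_{B,K}$ at low levels and $\tilde c_{B,K}:=c_{B,K}$ at the others. Then $F_i-\Gamma_i$ has the expansion \eqref{eq:haar} with $\tilde c$ in place of $c$. On $\Omega$, at a low level, $|\check c_{B,K}-c_{B,K}|\le4j\rho_B$. Therefore $d_{B,K}$ lies between $0$ and $c_{B,K}$, and
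\begin{equation}\label{eq:soft}
|\tilde c_{B,K}|\le|c_{B,K}|\ \text{ at all levels},\qquad|\tilde c_{B,K}|\le8j\rho_B\ \text{ at low levels}.
\end{equation}
It also follows that $\|\Gamma_i'\|_\infty\le C\ell^2b^{-1/4}n^{-1/2}=C\ell^2h^{1/2}\le1/2$ and $\|\Gamma_i\|_\infty\le C\ell^2n^{-1/2}$. In particular, $\Theta_i=\id-\Gamma_i$ on $\Omega$. Let $H_i:=\Theta_i\circ F_i$ and $p_i:=H_i'$. On $\Omega$, for small $h$,
\begin{equation}\label{eq:H}
\tfrac14\le p_i\le3,\qquad\|H_i-\id\|_\infty\le n^{-1/3},\qquad\|H_i-(F_i-\Gamma_i)\|_\infty\le h .
\end{equation}
The last norm is zero for the basic estimator. For the corrected one, it is at most $\|\Gamma_i'\|_\infty\|F_i-\id\|_\infty\le C\ell^3hb^{1/4}$, and $b\le h^{1/2}$.

Outside $\Omega$, we couple the last two coordinates of $\hat\mu$ and $\bar\mu$ independently in this cell. This is causal and adds at most $2h$ to the expected cost. We work on $\Omega$ from here on. We write $\E_\Omega$ for the expectation restricted to $\Omega$, taken over the data and over the coupling.

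{\bf Step 3}: The mass to be moved. Let $a=(R,j)$ be active, let $P$ be one of its pools, and let $K$ be a dyadic interval of length $1/j$. The pool contains $\Lambda_a$ blocks $B$ of $R$ rows. Call $(P,K)$ \emph{regular} at level $a$ if $\sum_{B\subset P}|c_{B,K}|\le4\Lambda_aA_a$. The summands are independent before restriction to $\Omega$. By \eqref{eq:mgf}, regularity fails with probability at most $(2e^{-3})^{\Lambda_a}\le4^{-\Lambda_a}$. Hence, for $B\subset P$,
\begin{equation}\label{eq:irr}
\E\big[|c_{B,K}|\,\one_{\{(P,K)\text{ not regular}\}}\big]\le2^{-\Lambda_a}A_a\le A_a\,j/j_R .
\end{equation}

Let $\Pi^a$ be the $k\times k$ matrix that averages over the pools of level $a$. Set
\[
\Pi:=\Big(1-\sum_{a\text{ active}}w_a\Big)\mathrm{Id}+\sum_{a\text{ active}}w_a\Pi^a .
\]
By \eqref{eq:S1}, this deterministic matrix is symmetric and stochastic. Each $\Pi^a$ either fixes or annihilates $\chi_B$, depending only on the size $R$ of $B$. Thus $\Pi\chi_B=\gamma_R\chi_B$ for some $\gamma_R\in[0,1]$. The $z_i$ are sorted, so their ranges over the pools of one level have total length at most one. Therefore,
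\begin{equation}\label{eq:horizontal}
\frac1k\sum_{i,i'}\Pi_{ii'}|z_i-z_{i'}|\le\frac1k\sum_{a\text{ active}}w_aR\Lambda_a\le\frac1k .
\end{equation}

Let $W$ be a window of level $a$. For rows $i,i'$ in the same pool $P$, let $B$ be the block of $R$ rows that contains $i'$, and define
\[
g^{a,W}_{ii'}:=-\frac{\gamma_R\,\chi_B(i')}{R\Lambda_a}\sum_{\substack{K\subset W,\ |K|=1/j\\ (P,K)\text{ regular}}}\tilde c_{B,K}\,\chi_K,\qquad
\theta^{a,W}_{ii'}:=4\|g^{a,W}_{ii'}\|_\infty .
\]
For rows in different pools, both are zero. We have $\int g^{a,W}_{ii'}=0$ and $\sum_{i'}g^{a,W}_{ii'}=0$. We claim that
\begin{equation}\label{eq:cap}
\theta_{ii'}:=\sum_{a,W}\theta^{a,W}_{ii'}\le\Pi_{ii'},\qquad\sum_{i'}\theta^{a,W}_{ii'}\le\lambda_{a,i}.
\end{equation}
Regularity and \eqref{eq:soft} give $\theta^{a,W}_{ii'}\le16A_a/R$. There are $1/s_a$ windows, so $\sum_W\theta^{a,W}_{ii'}\le w_a\Pi^a_{ii'}$. This proves the first inequality. Summing instead over the $R\Lambda_a$ rows of the pool proves the second when $s_a>1/j$. When $s_a=1/j$, the only interval is $K=W$. In that case,
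\[
\sum_{i'}\theta^{a,W}_{ii'}\le\frac4{\Lambda_a}\sum_{B\subset P}|\tilde c_{B,W}|\,\one_{\{(P,W)\text{ regular}\}}.
\]
This is at most $16A_a$. At a low level it is also at most $32j\rho_P$, by \eqref{eq:soft}. The claim follows.

{\bf Step 4}: A causal coupling. Generate $\hat X$ in the cell $G$ as in Section \ref{sec:hints}, and put $U:=H_I^{-1}(V)$. We choose a new row $I'$ from $(I,\omega)$ and independent randomness. Suppose $I=i$ and $\omega=(a,W,Z)$. Let $\varphi_{i'}:=(g^{a,W}_{ii'}/p_i)\circ H_i^{-1}$, and select row $i'$ with probability
\[
\big(\theta^{a,W}_{ii'}+\varphi_{i'}(Z)\big)/\lambda_{a,i}.
\]
These numbers are nonnegative because $p_i\ge1/4$. Their sum does not depend on $Z$, and it is at most one by \eqref{eq:cap}. If no row is selected in this way, or if the hint is empty, choose $i'$ with probability proportional to $\Pi_{ii'}-\theta_{ii'}$.

We compute the resulting law given $I=i$. Consider the event that the type is $(a,W)$ and the first rule selects $i'$. The function $\varphi_{i'}$ has integral zero. It is supported in $H_i(W)$, which lies in $W^*$ because $\|H_i-\id\|_\infty\le s_a$. Outside $W^*$ we have $V=V'$, and averaging over $Z$ shows that $V$ has the sub-probability density $\theta^{a,W}_{ii'}$ there. At $v\in W^*$, its density is
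\[
\lambda_{a,i}\cdot\p[V'\in W^*]\cdot\frac1{|W^*|}\cdot\frac{\theta^{a,W}_{ii'}+\varphi_{i'}(v)}{\lambda_{a,i}}=\theta^{a,W}_{ii'}+\varphi_{i'}(v).
\]
On this event, $U$ therefore has the density $\theta^{a,W}_{ii'}p_i+g^{a,W}_{ii'}$. The second rule is used with total probability $1-\sum_{i'}\theta_{ii'}$, independently of $Z$ given the type. When it is used, $V$ is uniform, so it contributes the density $(\Pi_{ii'}-\theta_{ii'})p_i$. Altogether, $(I,I',U)$ has the density
\begin{equation}\label{eq:joint}
\frac1k\Big(\Pi_{ii'}\,p_i(u)+\sum_{a,W}g^{a,W}_{ii'}(u)\Big)\le\frac4k\,\Pi_{ii'} .
\end{equation}
In particular, $(I,I')$ has the law $\Pi/k$, and $I'$ is uniform.

Let $\bar H_{i'}$ be the distribution function of $U$ given $I'=i'$. It is continuous, so $\bar H_{I'}(U)$ is uniform and independent of $I'$. Hence
\[
\bar X:=\big(x_G,\ z_{I'},\ Q_{I'}(\bar H_{I'}(U))\big)
\]
has the law of $\bar\mu$ in this cell. The pair $(I,\omega)$ can be read from $\hat X_{1:T-1}$. Thus $\bar X_{T-1}$ is a function of $\hat X_{1:T-1}$ and independent randomness, while the earlier coordinates agree. Over all cells, this defines a causal coupling from $\hat\mu$ to $\bar\mu$. The coupling depends on the unknown law $\mu$, which is allowed, since only its existence is needed.

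{\bf Step 5}: The cost of the coupling. By \eqref{eq:horizontal}, $\E_\Omega|\hat X_{T-1}-\bar X_{T-1}|\le h+1/k$. For the last coordinate, write
\begin{equation}\label{eq:three}
|\hat X_T-\bar X_T|\le|\hat X_T-Q_I(U)|+|Q_I(U)-Q_{I'}(U)|+|Q_{I'}(U)-Q_{I'}(\bar H_{I'}(U))| .
\end{equation}
Given $I=i$, the variable $\Theta_i^{-1}(V)$ has a density bounded by $3/2$. The mean of the first term is then at most $\frac32\|\hat Q_i-Q_i\circ F_i^{-1}\|_{L^1}$. By optimality of the monotone matching and \eqref{eq:fubini},
\[
\|\hat Q_i-Q_i\circ F_i^{-1}\|_{L^1}\le\frac1n\sum_{m\in\text{row }i}|X_T^m-Q_i(U^m)|+\int|\bF_i-F_i|\,dQ_i .
\]
By Assumption \ref{ass:lip} and \eqref{eq:var}, the right-hand side has expectation at most $L(Th+z_{i+1}-z_i)+Ch$. Averaging over $i$ gives
\begin{equation}\label{eq:first}
\E_\Omega|\hat X_T-Q_I(U)|\le C/k .
\end{equation}
The second term in \eqref{eq:three} has mean at most $4L/k$, by \eqref{eq:joint}, \eqref{eq:Qlip} and \eqref{eq:horizontal}.

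Given the data and $I'=i'$, the third term has mean $\int|\bar H_{i'}-\id|\,dQ_{i'}$. By \eqref{eq:joint},
\[
\bar H_{i'}(u)=\sum_i\Pi_{ii'}H_i(u)+\sum_{i,a,W}\int_0^ug^{a,W}_{ii'} .
\]
Replace $H_i$ by $F_i-\Gamma_i$, with an error of at most $h$, and insert its Haar expansion. The matrix $\Pi$ multiplies the term of $(B,K)$ by $\gamma_R$. Summed over the $R\Lambda_a$ rows $i$ of a pool, the functions $g^{a,W}_{ii'}$ cancel exactly the active regular terms. By \eqref{eq:var}, \eqref{eq:soft}, \eqref{eq:irr} and \eqref{eq:S2}, for every $u$,
\[
\E_\Omega|\bar H_{i'}(u)-u|\le h+\frac1k+\sum_{a\text{ inactive}}\frac{A_a}j+\sum_{a\text{ active}}\frac{A_a}{j_R}\le\frac Ck .
\]
The measure $dQ_{i'}$ is deterministic, so the third term also has expectation at most $C/k$. The expected cost in the cell is therefore at most $C/k$. With \eqref{eq:cells} and \eqref{eq:reduce}, we obtain $\E\,\cW_c(\hat\mu,\mu)\le Ch$ for both estimators.

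{\bf Step 6}: The anticipation. Put $\tilde Q_i:=\hat Q_i\circ\Theta_i^{-1}$. Given $(I,\omega)$, the variable $\tilde Q_I(V)$ has the last kernel of $\hat\mu$ as its law. The law of $Q_I(V')$ is $\mu_{(x_G,z_I)}$, which is within $Lh$ of the true kernel at $\hat X_{1:T-1}$. Hence the cell contributes to $\E e_{T-1}(\hat\mu)$ at most $N_G/N$ times
\[
Ch+\E_\Omega|\tilde Q_I(V)-\tilde Q_I(V')|+\E_\Omega|\tilde Q_I(V')-Q_I(H_I^{-1}(V'))|+\E_\Omega|Q_I(H_I^{-1}(V'))-Q_I(V')| .
\]
The middle expectation equals the one in \eqref{eq:first}. For the first expectation, a hint of type $(a,W)$ has an effect only if $V'\in W^*$, which has probability at most $3s_a$. The oscillations of the monotone function $\tilde Q_i$ over the interiors of the sets $W^*$ of one level sum to at most $3$. For the last expectation we use \eqref{eq:fubini}. The display is thus at most
\begin{equation}\label{eq:ant}
\frac Ck+\frac1k\sum_i\Big(9\sum_{a\text{ active}}\lambda_{a,i}s_a+\sup_u\E_\Omega|H_i(u)-u|\Big).
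\end{equation}

For the basic estimator, $H_i=F_i$ and $\E|F_i(u)-u|\le n^{-1/2}$. By \eqref{eq:S3}, the bound \eqref{eq:ant} is at most $C(1/k+b+n^{-1/2})$. We have $n^{-1/2}=h^{1/2}b^{1/4}\ge h$. The first claim now follows from \eqref{eq:cells} and \eqref{eq:reduce}.

For the corrected estimator, let $\bar\rho_G$ be the average of $\rho_i$ over the cell. We bound $H_i-\id$ by \eqref{eq:H} and the Haar expansion of $F_i-\Gamma_i$. The contributions to \eqref{eq:ant} are as follows.
\begin{itemize}
\item Each low level contributes at most $C\bar\rho_G$, by \eqref{eq:soft} and the choice of $\lambda_{a,i}$. There are at most $C\ell^2$ such levels.
\item The inactive levels and the term $\bar F-\id$ contribute at most $C/k$, by \eqref{eq:S2} and \eqref{eq:var}.
\item The hints with $s_a>1/j$ contribute at most $Cb$, by \eqref{eq:S3}.
\item All remaining terms contribute at most $C\sum_{Rj>b^{-1/2}}(nRj)^{-1/2}\le C\ell b^{1/4}n^{-1/2}=C\ell\sqrt{hb}\le C\ell b$.
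\end{itemize}
So \eqref{eq:ant} is at most $C(1/k+\ell b+\ell^2\bar\rho_G)$.

Finally, we remove the conditioning. Given the cell of every path, the paths within one cell are exchangeable and the retained indices are determined. Therefore,
\[
\E\sum_{G\text{ large}}\frac{N_G}N\,\bar\rho_G\le\frac{\ell^2}n+\frac4N\,\E\sum_{m=1}^Nr_m\le\frac{\ell^2}n+4LTb+\frac{4\ell}{(Nb^{T-1})^{1/2}}\le C\ell b .
\]
Here we used the Cauchy--Schwarz inequality over the cubes of side $b$, and then \eqref{eq:par2}. Together with \eqref{eq:cells} and \eqref{eq:reduce}, this gives $\E\,\AW(\mu,\hat\mu)\le C\ell^3b$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Decreasing $\varepsilon$ or $\eta$ only makes the task harder. If $\varepsilon>\eta$, replace $\varepsilon$ by $\eta$. If $\eta>\ln^{-4}(1/\varepsilon)$, replace $\eta$ by $\ln^{-4}(1/\varepsilon)$. For \eqref{eq:up1}, it thus suffices to prove the bound $C(\varepsilon^{-T}\eta^{-1/2}+\varepsilon^{-(T-1)}\eta^{-2})$ when $\varepsilon\le\eta\le\ln^{-4}(1/\varepsilon)$.

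Let $\zeta$ be a small constant, depending on $T$, $L$ and $\delta$. Let $h$ and $b$ be the largest powers of $1/4$ not exceeding $\zeta\varepsilon$ and $\zeta\min\{\eta,\eta^4/\varepsilon^2\}$, respectively. Then
\[
h^2/(4\zeta)\le b\le\zeta\ln^{-4}(1/\varepsilon),\qquad h^{1/2}b^{1/4}\le\zeta^{3/4}\eta .
\]
Since $\ell\le(1+\ln(4/\zeta))\ln(1/\varepsilon)$, the conditions on $b$ in \eqref{eq:par} hold for small $\zeta$. By Theorem \ref{thm:est} and Markov's inequality, the basic estimator attains $(\varepsilon,\eta)$ with
\[
N=h^{-T}b^{-1/2}\le C\big(\varepsilon^{-T}\eta^{-1/2}+\varepsilon^{-(T-1)}\eta^{-2}\big).
\]

The term $\varepsilon^{-(T-1)}\eta^{-2}$ is at most $\Psi(\varepsilon,\eta)$ unless $\varepsilon<\eta<\varepsilon^{2/3}$. This proves \eqref{eq:up2} outside that range. With Theorem \ref{thm:lower}, it also proves the last statement.

Inside that range, let $h$ and $b$ be the largest powers of $1/4$ not exceeding $\zeta\varepsilon\ln^{-3}(1/\varepsilon)$ and $\zeta\eta\ln^{-3}(1/\varepsilon)$. Then $h\le b\le h^{1/2}$, which implies the conditions on $b$ in \eqref{eq:par} for small $h$. Also $\ell^3b\le C\zeta\ln^3(1/\zeta)\,\eta$. For small $\zeta$, the corrected estimator attains $(\varepsilon,\eta)$ with $N=h^{-T}b^{-1/2}+b^{-(T+1)}$. This proves \eqref{eq:up2}.
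\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:rates}]
Theorem \ref{thm:lower} gives $\eta_N^*(\varepsilon)\ge\min\{\varepsilon_0,c(N\varepsilon^T)^{-2}\}$. This proves the second claim and the lower bound in the first. For the upper bound, take $\eta=C_3(N\varepsilon^T)^{-2}$ with a large constant $C_3$. The upper restriction on $\varepsilon$ gives $\eta\ge\varepsilon^{2/3}$. Hence each term of \eqref{eq:up1} without a logarithm is at most $\varepsilon^{-T}\eta^{-1/2}=N/\sqrt{C_3}$. The lower restriction makes $\varepsilon^{-T}\ln^2(1/\varepsilon)$ a small multiple of $N$, and it gives $\eta\le\varepsilon_0$ for large $N$. Thus $N^*(\varepsilon,\eta;\cM_L)\le N$. The third claim follows from Theorem \ref{thm:lower} and \eqref{eq:up2}.
\end{proof}

\end{document}
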